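\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hy}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\title{On the unimodality of the number of vertices with zero in-degree in randomly oriented hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roll finitely many independent dice with coloured faces and let $X$ be the number of colours that appear. Is the distribution of $X$ unimodal? It need not be log-concave, even for fair coins. We prove one half of unimodality for arbitrary dice: the probabilities $\Prob(X=\ell)$ are non-decreasing for $\ell\le \E X$. For fair $r$-sided dice, none of which repeats a colour, we prove that $X$ is unimodal under every colouring for which its variance exceeds a constant depending only on $r$. The same holds for loaded dice whose faces have probability at least $1/r$. No variance condition is needed for fair $r$-sided dice if the colours are spread as evenly as possible and there are at least twice as many dice as colours. The first result rests on writing the law of $X$ as a mixture of signed Poisson binomial laws, all with the same mean. The second also employs K\"onig's theorem, the local lemma and a zero-free disc.
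\end{abstract}

\noindent\emph{Keywords}: unimodality; randomly oriented hypergraphs; occupancy; Darroch's rule

\section{Prologue and main results}\label{s1}

A \emph{configuration} consists of a set $V$ of $n$ colours and $m\ge1$ independent $V$-valued random variables $\xi_1,\ldots,\xi_m$, which we call \emph{dice}. Write $p_j(v)=\Prob(\xi_j=v)$. The \emph{faces} of die $j$ are the colours with $p_j(v)>0$, and the \emph{degree} $d(v)$ is the number of dice having $v$ as a face. Let $X$ be the number of colours seen after a roll, and $Z=n-X$ the number of \emph{missing} colours. Throughout, we put
\[ w_v=\Prob(v\text{ is missing})=\prod_j(1-p_j(v)),\qquad \mu=\E Z=\sum_v w_v,\qquad a_k=\Prob(Z=k). \]

Every $r$-uniform hypergraph, with multiple edges allowed, gives a configuration. Its vertices are the colours, and each edge is a fair die which is oriented towards a uniformly chosen element. Then $Z$ counts the vertices with zero in-degree. Pelekis and Schauer \cite{PS} and Pelekis \cite{P16} studied the median of $X$ for graphs. Pelekis \cite{P19} studied its entropy for hypergraphs, and singled out the colourings in which any two degrees differ by at most one. The bounds in \cite{P19} are those one expects from a sum of independent Bernoulli variables. It is natural to ask whether $X$ also has the shape of such a sum. A distribution on the integers is \emph{unimodal} if its point probabilities are non-decreasing up to some index and non-increasing from there on.

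\begin{problem}\label{prob}
Is the distribution of $X$, or equivalently that of $Z$, unimodal however the dice are coloured?
\end{problem}

As far as we know, the question for graphs goes back to \cite{P16}. The answer is positive when $\E z^Z$ has only real zeros. This happens for uniform dice on a common set of colours \cite{VM}, and for claw-free graphs by the theorem of Chudnovsky and Seymour \cite{CS}. In these cases $Z$ is a sum of independent Bernoulli variables, so it obeys \emph{Darroch's rule} \cite{Darroch}: $a_k$ is non-decreasing for $k\le\mu$ and non-increasing for $k\ge\mu$.

In general the zeros are not real. Kahn and Neiman \cite{KN} showed that even log-concavity fails for identical loaded dice. It also fails for fair coins. In $K_{2,3}$, replace each edge at one vertex of degree three by $t$ parallel edges, and put $\varepsilon=2^{-t-1}$. As $t\to\infty$ we have $a_1\to1/8$, $a_2\sim3\varepsilon^2$ and $a_3=\varepsilon^3$, so eventually $a_2^2<a_1a_3$.

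The general tools available do not compare neighbouring probabilities. The indicators of the missing colours are negatively associated \cite{DR}, and Daly \cite{Daly} has shown that such sums are dominated by a binomial variable in convex order and in entropy. For identical dice, Hwang and Janson \cite{HJ} proved a local limit theorem with error $O(1/\Var X)$. This error is at least as large as the differences between consecutive Gaussian terms.

Our first result is that one half of Darroch's rule holds for all independent dice. So does the exact comparison with the binomial tail, which Hoeffding \cite{Hoeffding} proved for independent trials, once we are at least two above the mean.

\begin{theorem}\label{half}
For every configuration and every integer $k\ge\mu$,
\[ (n-\mu)\,a_{k+1}\le (n-k)\,a_k\qquad\text{and}\qquad a_{k+1}\le a_k . \]
In particular, $\Prob(X=\ell-1)\le\Prob(X=\ell)$ for all integers $\ell\le\E X$. Moreover, $\Prob(Z\ge k)\le\Prob(\Bin(n,\mu/n)\ge k)$ for every integer $k\ge\mu+2$.
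\end{theorem}

The other half of Darroch's rule is false. Take six fair three-sided dice with one common colour, all remaining faces having distinct colours. Then $\E X=5-64/729$, whereas $\Prob(X=5)=240/729$ and $\Prob(X=6)=256/729$.

Our main result shows that unimodality nevertheless holds once the variance is large. Call a configuration \emph{$r$-bounded} if every die has at least two faces and every face has probability at least $1/r$. This class contains all $r$-uniform hypergraphs.

\begin{theorem}\label{main}
For every integer $r\ge2$ there is a constant $C_r$ with the following property. If a configuration is $r$-bounded and $\Var X\ge C_r$, then $X$ is unimodal, and each of its modes lies within $C_r$ of $\E X$.
\end{theorem}

Nothing is assumed about the degrees, the overlaps between dice or the ratio $m/n$. The conclusion covers the whole distribution, including the extreme tails. When the degrees are not too small and not too uneven, the variance condition can be dropped.

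\begin{theorem}\label{even}
Let $\lambda_v=\sum_jp_j(v)$, and let $w^*$ be the maximum of $\prod_{j'\ne j}(1-p_{j'}(u))$ over all dice $j$ and all faces $u$ of $j$. Suppose that
\begin{equation}\label{cond}
w_v+\lambda_vw^*\le 1/2\quad\text{for all }v\in V .
\end{equation}
Then $Z$ is unimodal, with a mode at $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\Hy$ be an $r$-uniform hypergraph with $n$ vertices and $m$ edges, where $r\ge 2$. The number of vertices with zero in-degree in a random orientation of $\Hy$ is unimodal in each of the following cases.
\begin{enumerate}
\item[(i)] $\Hy$ is connected, $m\le\alpha n$, and $n$ is large enough in terms of $r$ and $\alpha$.
\item[(ii)] The minimum degree is large enough in terms of $r$.
\item[(iii)] Any two degrees differ by at most one, and either $m\ge2n$, or $m\ge n$ and $n$ is large enough in terms of $r$.
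\item[(iv)] $\Hy$ is a regular graph.
\end{enumerate}
\end{corollary}

Sections~\ref{s2}, \ref{s3} and \ref{s4} contain the proofs. We do not settle Problem~\ref{prob} in full, and Section~\ref{s5} records what remains as a conjecture.

\section{Proof of Theorem~\ref{half}}\label{s2}

Put $f(z)=\E z^Z$ and $p_j(S)=\sum_{v\in S}p_j(v)$. Expanding $(1+t)^Z$ over sets of missing colours gives
\begin{equation}\label{expand}
f(1+t)=\sum_{S\subseteq V}t^{|S|}\prod_j(1-p_j(S)),\qquad\text{where}\quad \prod_j(1-p_j(S))\le\prod_{v\in S}w_v .
\end{equation}
The next lemma uses the weight-shifting idea of Motzkin and Straus \cite{MS}.

\begin{lemma}\label{mixture}
For every configuration, $f(z)$ is a convex combination of polynomials
\[ \prod_{v\in V}(1-x_v+x_vz)\qquad\text{with}\quad x_v\ge0\quad\text{and}\quad\sum_vx_v=\mu . \]
\end{lemma}
\begin{proof}
With the other dice fixed, both $f$ and $\mu$ are affine functions of the vector $p_j$. The probability vectors that give the same value of $\mu$ form a polytope, cut out of a simplex by one linear equation. Its vertices have at most two non-zero coordinates. Treating $j=1,\ldots,m$ in turn, we may therefore assume that every die has at most two faces.

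Let $\Gamma$ be the graph on $V$ joining two colours if they are the two faces of some die. If $S$ contains an edge of $\Gamma$, its term in \eqref{expand} vanishes. Otherwise every die has at most one face in $S$, and the inequality in \eqref{expand} is an equality. Hence
\begin{equation}\label{indep}
f(1+t)=I(w),\qquad\text{where}\quad I(x)=\sum_{S\text{ independent in }\Gamma}t^{|S|}\prod_{v\in S}x_v .
\end{equation}
Suppose that $u,v$ are adjacent and $x_u,x_v>0$. No monomial contains both variables, so $I$ is affine in the pair $(x_u,x_v)$. Thus $I(x)$ is a convex combination, with weights independent of $t$, of its values at $(x_u+x_v,0)$ and $(0,x_u+x_v)$. This step preserves the sum of the coordinates and shrinks the support. Repeat it until every support is independent. For such $x$ we have $I(x)=\prod_v(1+tx_v)$.
\end{proof}

Some $x_v$ may exceed $1$, so these products can have negative coefficients and Darroch's rule does not apply to them. However, one half of it survives.

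\begin{lemma}\label{signed}
Let $x_1,\ldots,x_n\ge0$ have sum $s$, and write $\prod_i(1-x_i+x_iz)=\sum_kb_kz^k$. For every integer $k\ge s$ we have $(n-k)b_k\ge(n-s)b_{k+1}$ and $b_k\ge b_{k+1}\ge0$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $P$ be the product, and let $P_i=\sum_kb^{(i)}_kz^k$ be the product without its $i$-th factor. From $nP-zP'=\sum_i(1-x_i)P_i$ we get $(n-k)b_k=\sum_i(1-x_i)b_k^{(i)}$. Also $b_{k+1}=(1-x_i)b^{(i)}_{k+1}+x_ib^{(i)}_k$. Therefore
\[ (n-k)b_k-(n-s)b_{k+1}=\sum_i(1-x_i)\bigl(b^{(i)}_k-b_{k+1}\bigr)=\sum_i(1-x_i)^2\bigl(b^{(i)}_k-b^{(i)}_{k+1}\bigr). \]
The right side is non-negative by induction, since $k\ge s\ge s-x_i$. This proves the first inequality. The second statement is clear for $k\ge n$. For $s\le k<n$ it follows by downward induction on $k$, because $(n-k)b_k\ge(n-s)b_{k+1}\ge(n-k)b_{k+1}\ge0$.
\end{proof}

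\begin{proof}[Proof of Theorem~\ref{half}]
For a fixed $\mu$, all the assertions are linear inequalities in the coefficients of $f$. It is thus enough to check them for the products in Lemma~\ref{mixture}. The first two are given by Lemma~\ref{signed}.

Now let $k\ge\mu+2$, and replace two of the $x_v$ by their average. This adds to the product a non-negative multiple of $(z-1)^2g(z)$, where $g=\sum_l g_lz^l$ is the product of the other factors. The coefficients of $(z-1)^2g(z)$ with index at least $k$ sum to $g_{k-2}-g_{k-1}$, which is non-negative by Lemma~\ref{signed}. So averaging does not decrease the tail. Repeatedly averaging the largest and the smallest coordinate converges to $(\mu/n,\ldots,\mu/n)$, which gives the binomial tail.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{s3}

In this section configurations are $r$-bounded. With $q=1-1/r$, each die has at most $r$ faces, each face has probability in $[1/r,q]$, and $r^{-d(v)}\le w_v\le q^{d(v)}$. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line.

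A die is \emph{isolated} if all its faces have degree one. A configuration is \emph{reduced} if it has no isolated die and no colour of degree zero. Deleting the colours of degree zero, and the isolated dice together with their faces, changes $Z$ by a constant. Moreover, the case $|S|=2$ of the inequality in \eqref{expand} gives $\Var Z\le\mu$. It therefore suffices to prove the following.

\begin{proposition}\label{reduced}
If an $r$-bounded configuration is reduced and $\mu\ge C$, then $Z$ is unimodal and its modes lie within $C$ of $\mu$.
\end{proposition}

Assume from now on that the configuration is reduced. Let $k_0$ be the smallest possible value of $Z$, and let $M$ be the random set of missing colours. Theorem~\ref{half} handles $k\ge\mu$. We show that $a_k$ increases near $k_0$ and is log-concave in the range that remains. We begin with a standard fact (see \cite{BHJ,DR}).

\begin{lemma}\label{insert}
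If $g$ is a non-increasing function on the subsets of $V\setminus\{v\}$, then
\[ \E\bigl[\ind_{\{v\in M\}}\,g(M\setminus\{v\})\bigr]\ge w_v\,\E\, g(M\setminus\{v\}). \]
\end{lemma}
\begin{proof}
Roll again each die that shows $v$, conditioned to avoid $v$. The result has the law of a roll conditioned on $v\in M$, and the set $M\setminus\{v\}$ can only shrink.
\end{proof}

\begin{lemma}\label{bottom}
We have $a_{k-1}\le a_k$ for all $k\le k_0+\mu/(4r^3)$.
\end{lemma}
\begin{proof}
The largest value of $X$ is the size of a maximum matching between the dice and their faces. By K\"onig's theorem there are a set $A$ of dice and a set $B$ of colours, with $|A|+|B|=n-k_0$, such that every die outside $A$ has all its faces in $B$.

Say that a die \emph{collides} if another die shows the same colour. Give a die in $A$ weight $1/2$ if it collides and weight $1$ otherwise. Every colour seen outside $B$ is shown by dice in $A$ of total weight at least $1$. Hence
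\begin{equation}\label{deficit}
Z-k_0=|A|+|B|-X\ge|M\cap B|+\tfrac12\,|\{j\in A: j\text{ collides}\}| .
\end{equation}
Let $F(k)=\Prob(Z\le k)$. Lemma~\ref{insert}, with $g(S)=\ind_{\{|S|\le k-1\}}$, gives
\[ \Prob(v\in M,\ Z\le k)\ge w_vF(k-1). \]

Each die $j$ shares a face $v$ with some other die $j'$. Modify a roll as follows. If a die other than $j$ shows $v$, turn $j$ to $v$. Otherwise turn both $j$ and $j'$ to $v$. Afterwards $j$ collides. Also $Z$ has grown by at most one, since two colours can be lost only when $v$ is gained. Given the other dice, every possible outcome of the pair $j,j'$ has probability at least $r^{-2}$. Thus
\[ \Prob(j\text{ collides},\ Z\le k)\ge r^{-2}F(k-1). \]

Every colour outside $B$ is a face of a die in $A$, so $\sum_{v\notin B}w_v\le r|A|$. Taking the expectation of \eqref{deficit} on the event $\{Z\le k\}$, we obtain
\[ (k-k_0)F(k)\ge\Bigl(\sum_{v\in B}w_v+\frac{|A|}{2r^2}\Bigr)F(k-1)\ge\frac{\mu}{2r^3}F(k-1). \]
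For $k_0<k\le k_0+\mu/(4r^3)$ this yields $F(k)\ge2F(k-1)$, and so $a_k\ge F(k-1)\ge a_{k-1}$. For $k\le k_0$ we have $a_{k-1}=0$.
\end{proof}

We use the Lov\'asz local lemma in the following form \cite[Lemma 5.1.1 and its proof]{AS}. Suppose that each event $E_v$ is mutually independent of the other events outside a set $N(v)$, and that $\Prob(E_v)\le x_v\prod_{u\in N(v)}(1-x_u)$ for some numbers $x_v\in[0,1)$. Then $E_v$ has probability at most $x_v$ conditionally on the failure of any collection of the other events.

\begin{lemma}\label{atom}
There is a constant $C_0=C_0(r)>0$ such that $a_{k_0}\ge e^{-C_0\mu}$.
\end{lemma}
\begin{proof}
Put $\rho=(1+q)/2$. Since $q<\rho<1$, we can choose $d_0=d_0(r)$ so that for all $d>d_0$,
\begin{equation}\label{d0}
r^{2r}q^d\le\rho^d(1-\rho^{d_0})^{rd}\qquad\text{and}\qquad rd\rho^d\le1/2 .
\end{equation}
Fix a roll with $Z=k_0$. For each colour $v$ seen in it, choose a die $j(v)$ that shows $v$. Given $T\subseteq V$, call the dice $j(v)$ with $v\in T$ \emph{pinned}.

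Start from $T=T_0=\{v:d(v)\le d_0\}$, which has at most $r^{d_0}\mu$ elements. As long as some colour outside $T$ is a face of at least $2r$ pinned dice, add it to $T$. At the end there are at most $|T|$ pinned dice, and counting their faces gives $2r(|T|-|T_0|)\le r|T|$. So $|T|\le2|T_0|$. With probability at least $r^{-|T|}\ge e^{-C\mu}$, all pinned dice agree with the fixed roll.

For $v\notin T$, let $E_v$ be the event that no unpinned die shows $v$. Then $\Prob(E_v)\le r^{2r}w_v\le r^{2r}q^{d(v)}$. Let $N(v)$ consist of the other colours outside $T$ that share a die with $v$, so that $|N(v)|\le rd(v)$. By \eqref{d0}, the local lemma applies with $x_v=\rho^{d(v)}$.

Order $V\setminus T$ by non-increasing degree, and fix $v$. Condition first on the failure of the earlier events outside $N(v)$. This does not change the probability of $E_v$. Under this conditioning, the earlier events in $N(v)$ all fail with probability at least $1-rd(v)\rho^{d(v)}\ge1/2$. Consequently
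\[ \Prob(E_v\mid\text{all earlier events fail})\le2\,\Prob(E_v)\le2\rho^{d(v)}\le1/2 . \]
So all the $E_v$ fail with probability at least $\prod_v(1-2\Prob(E_v))\ge\exp(-4r^{2r}\mu)$, independently of the pinned dice. If they all fail and the pinned dice agree with the fixed roll, then every colour of the fixed roll is seen, and $Z=k_0$.
\end{proof}

Fix $L=8r^3C_0$. For real $s$, let $\Prob_s$ be the measure on rolls with density $e^{sZ}/f(e^s)$, and let $\E_s$ be its expectation. We shall see that $Z$ is locally Gaussian under $\Prob_s$ for $-L\le s\le0$. Deducing log-concavity from tilted local estimates is a classical method \cite{OR}. Combining a zero-free region with conditional independence follows \cite{LPRS,JPSS}, and mixtures of binomial laws also appear in recent work on forests \cite{LVZ}. Here all estimates must be of order $\mu$, which can be far smaller than $n$, and must hold for unbounded degrees.

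The next lemma uses the half-plane property \cite{COSW} of a product of linear forms. For coins it also follows from \eqref{indep} and the work of Scott and Sokal \cite{SS}.

\begin{lemma}\label{zerofree}
We have $f(z)\ne0$ whenever $|z-1|<1$.
\end{lemma}
\begin{proof}
Call a polynomial \emph{good} if it is non-zero whenever all its variables have positive real part. The polynomial $\E\prod_jx_{\xi_j}=\prod_j\sum_vp_j(v)x_v$ is good.

Let $G$ be good and $|t|<1$. Fix the variables other than $x_v$ in the open right half-plane. Each zero $\beta$ of the resulting polynomial in $x_v$ has $\operatorname{Re}\beta\le0$, and hence $|\beta|\le|1-\beta|$. So its modulus at $0$ is at most its modulus at $1$, which is non-zero. It follows that $G|_{x_v=1}+t\,G|_{x_v=0}$ is good.

This operation replaces $x_v^N$ by $1+t\ind_{\{N=0\}}$. Applying it to $\E\prod_jx_{\xi_j}$ for every $v$ in turn leaves the non-zero constant $f(1+t)$.
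\end{proof}

\begin{lemma}\label{decay}
For $-L\le s\le0$ and $|\theta|\le\pi$ we have $|\E_se^{i\theta Z}|\le e^{-c\mu\theta^2}$.
\end{lemma}
\begin{proof}
\emph{Step 1: a set of colours of weight $c\mu$.}
Let $V_1$ be the set of colours $v$ that lie on a die having a face $u\ne v$ with $d(u)\ge2$. Given $v\notin V_1$, choose a die with face $v$ and another face $v'$ of that die. Then $d(v')=1$. As the die is not isolated, $v$ is its only face of degree at least two. So $v'\in V_1$, the map $v\mapsto v'$ is injective, and $w_{v'}\ge1/r\ge w_v/r$. Thus $\sum_{v\in V_1}w_v\ge\mu/(r+1)$.

For each colour, fix a cyclic order of the dice having it as a face. For $v\in V_1$, choose a die $j(v)$ with faces $v$ and $u(v)\ne v$, where $d(u(v))\ge2$. Let $j'(v)$ be the successor of $j(v)$ in the cyclic order at $u(v)$. A given die equals $j(v)$ for at most $r$ colours $v$, and equals $j'(v)$ for at most $r^2$ colours $v$.

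Draw an arc from $v$ to another colour $v'\in V_1$ if $v'=u(v)$ or if $\{j(v),j'(v)\}$ meets $\{j(v'),j'(v')\}$. All out-degrees are at most $D=2(r+r^2)+1$. The underlying graph is therefore $2D$-degenerate, and splits into $2D+1$ independent sets. Let $U$ be the heaviest of them. Then $\sum_{v\in U}w_v\ge c\mu$, the dice $j(v),j'(v)$ with $v\in U$ are all distinct, and $u(v)\notin U$ for $v\in U$.

\emph{Step 2: independent switches.}
Call $v\in U$ a \emph{switch} of a roll if $j'(v)$ shows $u(v)$, $j(v)$ shows $v$ or $u(v)$, and no die other than $j(v)$ shows $v$. Let $W$ be the number of switches. If $v$ is a switch, turning $j(v)$ between $v$ and $u(v)$ changes whether $v$ is missing. It changes neither $M\setminus\{v\}$ nor the set of switches.

These moves partition the rolls into cubes. On each cube, $Z$ is a constant plus a sum of $W$ Bernoulli variables. Under $\Prob_s$ they are conditionally independent, with parameters in $[e^{-L}/r,\,q]$. Since $|1-p+pe^{i\theta}|\le\exp(-p(1-p)(1-\cos\theta))$, we get
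\begin{equation}\label{step2}
|\E_se^{i\theta Z}|\le\E_se^{-tW},\qquad t=c_1\theta^2,
\end{equation}
where $c_1=c_1(r)>0$ is small enough that $t\le1$.

\emph{Step 3: from switches to missing colours.}
Put $Y=|M\cap U|$, and let $Q$ be the probability measure with density proportional to $e^{sZ-tW}$. Turning one die changes $Z$ by at most $1$. It changes $W$ by at most $3$: only the old colour, the new colour, and the colour $v\in U$ for which this die is $j(v)$ or $j'(v)$ can be affected. So the $Q$-probability of the roll changes by a factor of at most $re^{L+3}$.

If $v\in U$ is missing, then turning $j(v)$ and $j'(v)$ to $u(v)$ makes $v$ a switch, and this map is at most $r^2$-to-one. Hence $\E_QW\ge c_2\E_QY$, with $c_2=r^{-4}e^{-2L-6}$. Jensen's inequality gives
\begin{equation}\label{step3}
\frac{\E_se^{-c_2tY}}{\E_se^{-tW}}=\E_Q\,e^{t(W-c_2Y)}\ge1 .
\end{equation}

\emph{Step 4: many colours are missing.}
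Let $0\le y\le1$ and $v\in U$. We can write $e^{sZ-yY}=e^{(s-y)\ind_{\{v\in M\}}}g(M\setminus\{v\})$, where $g$ is positive and non-increasing because $s\le0$. By Lemma~\ref{insert},
\[ \E\bigl[\ind_{\{v\in M\}}e^{sZ-yY}\bigr]\ge e^{s-y}w_v\,\E\, g(M\setminus\{v\})\ge e^{-L-1}w_v\,\E\, e^{sZ-yY}. \]
Summing over $v\in U$ gives $-\frac{d}{dy}\ln\E_se^{-yY}\ge c\mu$. Integrate over $0\le y\le c_2t$, and combine the result with \eqref{step2} and \eqref{step3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{reduced}]
Choose $\eta=\eta(r)>0$ so that $|e^\zeta-1|<1$ for all complex $\zeta$ within distance $2\eta$ of $[-L,0]$. By Lemma~\ref{zerofree}, the function $K(\zeta)=\ln f(e^\zeta)$ has an analytic branch on this convex set which is real on the real axis. There $\operatorname{Re}K\le\ln f(2)\le\mu$, by \eqref{expand}. Jensen's inequality gives $K(s)\ge-L\mu$ for $s\in[-L,0]$. The Borel--Carath\'eodory inequality, on discs centred at such points $s$, now shows that
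\[ |K''|,\ |K'''|\le C\mu\qquad\text{within distance }\eta\text{ of }[-L,0]. \]
Letting $\theta\to0$ in Lemma~\ref{decay} gives $K''(s)\ge c\mu$ on $[-L,0]$. We have $K'(0)=\mu$, while convexity and Lemma~\ref{atom} give
\begin{equation}\label{reach}
K'(-L)\le\frac{K(0)-K(-L)}{L}\le k_0+\frac{C_0\mu}{L}=k_0+\frac{\mu}{8r^3}.
\end{equation}

Put $k_1=\lceil K'(-L)\rceil$, and let $k$ be an integer with $k_1\le k\le\mu$. Choose $s\in[-L,0]$ with $K'(s)=k$, and write
\[ b=K''(s),\qquad \nu_l=\Prob_s(Z=l)=a_le^{sl}/f(e^s),\qquad \varphi(\theta)=\E_se^{i\theta(Z-k)} . \]
For $\mu\ge1$ we claim that
\begin{equation}\label{gauss}
|\varphi(\theta)-e^{-b\theta^2/2}|\le C\mu|\theta|^3e^{-c\mu\theta^2}\qquad\text{for }|\theta|\le\pi .
\end{equation}
Indeed, if $|\theta|$ is below a small constant, Taylor's theorem gives $\varphi(\theta)=\exp(-b\theta^2/2+R)$ with $|R|\le C\mu|\theta|^3\le b\theta^2/4$, and we use $|e^R-1|\le|R|e^{|R|}$. For the remaining $\theta$ we have $\mu|\theta|^3\ge c$, and both terms on the left have modulus at most $e^{-c\mu\theta^2}$, by Lemma~\ref{decay} and $b\ge c\mu$.

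Fourier inversion and \eqref{gauss} give, for large $\mu$,
\[ 2\nu_k-\nu_{k-1}-\nu_{k+1}=\frac1\pi\int_{-\pi}^{\pi}(1-\cos\theta)\varphi(\theta)\,d\theta\ge c\mu^{-3/2}-C\mu^{-2}>0 . \]
Hence $\nu_k^2>\nu_{k-1}\nu_{k+1}$. The tilting factors cancel, so
\[ a_k^2>a_{k-1}a_{k+1}\qquad\text{for }k_1\le k\le\mu . \]

We now join the three ranges. For $\mu\ge8r^3$, \eqref{reach} gives $k_1\le k_0+\mu/(4r^3)$. So the sequence $(a_k)$ is non-decreasing up to $k_1$, by Lemma~\ref{bottom}. For $k_1\le k\le\lfloor\mu\rfloor$ the terms $a_k$ are positive and the ratios $a_{k+1}/a_k$ decrease. For $k>\lfloor\mu\rfloor$ we have $a_{k+1}\le a_k$, by Theorem~\ref{half}. Therefore $Z$ is unimodal.

It remains to locate the modes. By the first inequality of Theorem~\ref{half}, none exceeds $\mu+1$. For $k$ and $s$ as above, \eqref{gauss} also gives
\[ \nu_k=\frac1{2\pi}\int_{-\pi}^\pi\varphi(\theta)\,d\theta\ge c\mu^{-1/2},\qquad |\nu_k-\nu_{k-1}|=\Bigl|\frac1{2\pi}\int_{-\pi}^\pi(1-e^{i\theta})\varphi(\theta)\,d\theta\Bigr|\le C\mu^{-3/2}, \]
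where we used that $\sin\theta\,e^{-b\theta^2/2}$ is odd. Moreover $\mu-k=K'(0)-K'(s)\le C\mu|s|$. Thus
\[ \frac{a_{k-1}}{a_k}=e^s\,\frac{\nu_{k-1}}{\nu_k}\le\exp\Bigl(\frac{C-c(\mu-k)}{\mu}\Bigr). \]
This is less than $1$ for $k=\lfloor\mu-C_1\rfloor$, if $C_1=C_1(r)$ is large enough. For large $\mu$ this $k$ is at least $k_1$, because $\mu-K'(-L)\ge c\mu$. By unimodality, every mode is at least $\lfloor\mu-C_1\rfloor$.
\end{proof}

\section{Proofs of Theorem~\ref{even} and Corollary~\ref{cor}}\label{s4}

Fix a configuration that satisfies \eqref{cond}. For $T\subseteq V$, a \emph{$T$-modification} is obtained by discarding some of the dice (possibly none or all) and conditioning each remaining die $j$ to avoid a set $T_j\subseteq T$ with $p_j(T_j)<1$. Its \emph{count} is the number of missing colours in $V\setminus T$.

\begin{lemma}\label{modif}
Let $Z'$ be the count of a $T$-modification. Then $\E Z'\ge\mu-|T|/2$. Moreover, $\Prob(Z'=k)\le\Prob(Z'=k+1)$ for every integer $k$ with $k+1\le\mu-|T|/2$.
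\end{lemma}
\begin{proof}
Roll the original dice. Then roll again, from its conditional law, each retained die $j$ that shows a colour in $T_j$. A colour outside $T$ that was missing stays missing unless a second roll lands on it. The probability that die $j$ is rolled again and lands on an originally missing colour is at most $p_j(T)w^*$. Hence
\[ \E Z'\ge\mu-\sum_{v\in T}(w_v+\lambda_vw^*)\ge\mu-|T|/2 . \]

We prove the second statement for all modifications at once, by induction on $k$. It is trivial for $k<0$, so let $k\ge0$. For $v\notin T$, let $w'_v$ be the probability that $v$ is missing in the modification. If $w'_v>0$, let $Z'_v$ have the law of $Z'-1$ given that $v$ is missing. Then
\begin{equation}\label{sizebias}
(k+1)\Prob(Z'=k+1)=\sum_{v\notin T:\,w'_v>0}w'_v\,\Prob(Z'_v=k).
\end{equation}

We claim that $\Prob(Z'_v=k)\ge\Prob(Z'=k)$. Pass from $Z'$ to $Z'_v$ in steps. First stop counting the colour $v$. Then go through the dice in order, and roll again each one that shows $v$, conditioning it also to avoid $v$. At each step the count drops by one on some event $D$ and is otherwise unchanged. If $Y$ is the count after the step, the probability of the value $k$ changes by
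\begin{equation}\label{change}
\Prob(D,\ Y=k)-\Prob(D,\ Y=k-1).
\end{equation}

In the first step, $D$ is the event that $v$ is missing. Given $D$, the variable $Y$ is the count of a $(T\cup\{v\})$-modification.

In the step for die $j$, the event $D$ is a disjoint union over $u\notin T\cup\{v\}$ of the events that $j$ moves from $v$ to $u$ and no other die currently shows $u$. Given one of these, the current values of the other dice are independent, each conditioned to avoid a subset of $T\cup\{u,v\}$. So $Y$ is the count of a $(T\cup\{u,v\})$-modification in which $j$ is discarded.

Since $k\le\mu-(|T|+2)/2$, the induction hypothesis shows that \eqref{change} is non-negative at every step. This proves the claim. Now \eqref{sizebias} gives
\[ (k+1)\Prob(Z'=k+1)\ge\E Z'\cdot\Prob(Z'=k)\ge(k+1)\Prob(Z'=k).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{even}]
Lemma~\ref{modif}, with $T=\emptyset$ and no die discarded, shows that $(a_k)$ is non-decreasing up to $\lfloor\mu\rfloor$. By Theorem~\ref{half}, it is non-increasing from $\lceil\mu\rceil$ on.
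\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $w_v=q^{d(v)}$ with $q=1-1/r$, so $\mu\ge nq^{rm/n}$ by convexity. Let $\delta$ and $\Delta$ be the minimum and maximum degrees. The configuration is reduced if $\delta\ge2$, or if $\Hy$ is connected and $n>r$. For $\delta\ge1$, condition \eqref{cond} holds as soon as
\begin{equation}\label{degcond}
\frac{r-1+\Delta}{r}\,q^{\delta-1}\le\frac12 .
\end{equation}

(i) Apply Proposition~\ref{reduced}, noting that $\mu\ge nq^{r\alpha}$.

(ii) By Proposition~\ref{reduced} we may assume that $\mu\le C$. If $\mu\le1$ then $a_1\ge a_2\ge\cdots$ by Theorem~\ref{half}, which implies unimodality. So let $1\le\mu\le C$. The indicators of the missing colours are negatively related, by the coupling in Lemma~\ref{insert}. For such sums, the total variation distance to the Poisson law of mean $\mu$ is at most $1-\Var Z/\mu$; see \cite[Corollary 2.C.2]{BHJ}. Colours with no common edge have independent indicators, and every other covariance is at least $-w_uw_v$. Charging each pair to a member of smaller degree, we find
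\[ \mu-\Var Z\le\sum_vw_v\,(1+2rd(v))\,q^{d(v)} . \]
So the distance tends to zero as $\delta\to\infty$. The Poisson probabilities $P_k$ satisfy $P_k^2-P_{k-1}P_{k+1}=P_k^2/(k+1)$, which is bounded away from zero for $0\le k\le\mu$ and $1\le\mu\le C$. Hence, for large $\delta$, we have $a_k^2>a_{k-1}a_{k+1}$ for $0\le k\le\mu$. Together with Theorem~\ref{half}, this gives unimodality.

(iii) If $m\ge2n$ then $\delta\ge2r$ and $\Delta\le\delta+1$. As $(r+\delta)q^{\delta-1}$ decreases in $\delta$, the left side of \eqref{degcond} is at most $3q^{2r-1}\le3e^{-2}<1/2$, and Theorem~\ref{even} applies. If $n\le m<2n$ then $\delta\ge r\ge2$ and $\mu\ge nq^{2r}$, so Proposition~\ref{reduced} applies for large $n$.

(iv) For a $d$-regular graph, \eqref{degcond} reads $d+1\le2^{d-1}$, which holds for $d\ge3$. For $d\le2$ the graph is claw-free, so its independence polynomial has only real zeros \cite{CS}. By \eqref{indep} the same is true of $f$, and unimodality follows.
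\end{proof}

\section{A conjecture}\label{s5}

Theorem~\ref{main} leaves open the configurations of bounded variance, and its constant depends on the smallest probability of a face. We expect that neither restriction is needed.

\begin{conjecture}
The number of colours seen is unimodal for every configuration. For fair coins, it has a mode at $\lfloor\E X\rfloor$ or $\lceil\E X\rceil$.
\end{conjecture}

By Theorem~\ref{half}, only the terms $a_k$ with $k\le\lceil\mu\rceil$ are in question. The first statement has little room to spare. Take $m$ fair $r$-sided dice with one common colour and all other faces distinct, and let $r\to\infty$ with $m/r\to\lambda$. The limiting probabilities that $m-X$ equals $0$, $1$ and $2$ are proportional to
\[ 1+\lambda,\qquad\lambda^2/2,\qquad\lambda^3/6 . \]
The second overtakes the first at $\lambda=1+\sqrt3\approx2.73$, only shortly before the third overtakes the second at $\lambda=3$.

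\end{document}
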